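\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{RMQ}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}
\renewcommand{\labelenumi}{\textbf{\arabic{enumi})}}

\begin{document}
\title{When is uniform consistency possible in fixed-design regression with ergodic errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz function with unknown Lipschitz constant is observed on a regular grid, with errors from a stationary ergodic zero mean random field. We ask whether some estimator converges uniformly without any further assumption on the dependence. If the errors are bounded, with unknown law and unknown bound, we construct one that converges almost surely. No Orlicz moment condition can replace boundedness, even for mixing fields and convergence in probability. If the marginal law is known, and is symmetric or has a unimodal density, we give a necessary and sufficient condition. For the density proportional to $\exp(-|t|^\beta)$ it reads $\beta>1$. For Gaussian errors, uniform consistency is possible if the variance is known, and impossible if the variance is only known to lie in an interval.

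\medskip
\noindent{\em AMS Subject Classifications}: 62G08, 62G20, 60G60, 60G10.\\
{\em Short title:} Regression with ergodic errors.
\end{abstract}

\section{Introduction}

Data recorded on a grid, such as images or field trials, are commonly described as a smooth trend plus a stationary noise. A slowly varying noise is hard to tell from a trend (see Opsomer, Wang and Yang \cite{OWY}), and uniform convergence theorems accordingly restrict the dependence of the noise. This paper examines when such a restriction is really needed. For $d\geq1$, we observe
\begin{equation}\label{model}
Y_i=g(i/n)+\eps_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
\end{equation}
where $g$ is a Lipschitz function on $[0,1]^d$ and $\eps=(\eps_i)_{i\in\Z^d}$ is a strictly stationary real random field with zero mean. El Machkouri \cite{EM} gave almost sure uniform rates for the kernel estimator
\begin{equation}\label{kernel}
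g_n(x)=\frac{\sum_{i\in\Lambda_n}Y_i\,K\big((x-i/n)/h_n\big)}{\sum_{i\in\Lambda_n}K\big((x-i/n)/h_n\big)}
\end{equation}
under three alternative conditions. Each of them combines an integrability assumption on $\eps_0$ with the convergence of a series of conditional expectations, in the manner of Dedecker \cite{Ded}. For bounded errors the rate is $(n^{-d}\log n)^{1/(2+d)}$, which is Stone's optimal rate \cite{Stone}. The estimator does not use the Lipschitz constant of $g$.

We remove the series, keep only ergodicity, leave the Lipschitz constant unknown and allow any estimator. Whether uniform consistency survives turns out to depend on the marginal law of the errors.
\begin{itemize}
\item For bounded errors of unknown law, a strongly uniformly consistent estimator exists. It can be chosen so as to retain the almost sure polynomial rates of $g_n$.
\item If boundedness is replaced by a bound on any Orlicz norm, no estimator is uniformly consistent, even in probability and for mixing fields.
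\item If the marginal law is known, and is symmetric or has a unimodal density, there is an exact criterion. The standard normal law allows uniform consistency. The Laplace, logistic and Student laws do not.
\item For Gaussian fields, any interval of uncertainty about the variance makes uniform consistency impossible.
\end{itemize}
The reason is that a narrow bump in the data may belong to $g$ or to the noise. In the second case a small proportion of the errors have been shifted by a fixed amount. Such a shift can be concealed in a Laplace law. It cannot be concealed in a normal law of known variance, because it produces too many very large values.

The results on the model (\ref{model}) that we know of rely on a martingale structure or on quantitative dependence assumptions. Among them are Hall and Hart \cite{HH} for long-range dependence, El Machkouri and Stoica \cite{EMS} for asymptotic normality, Giraudo \cite{Gir} for orthomartingale differences, and Matsuoka and Torrent \cite{MT} for uniform rates under polynomial mixing. Estimation under ergodicity alone has been studied mainly for random designs and for forecasting. Adams and Nobel \cite{AN}, Gy\"orfi, Morvai and Yakowitz \cite{GMY} and Nobel \cite{Nobel} proved that there is no universally consistent procedure for density estimation, forecasting and regression respectively. Yakowitz et al.\ \cite{YGKM} obtained a consistent regression estimator when a Lipschitz bound is given. Nobel's theorem holds for bounded variables, so the first statement above has no counterpart in his setting. To our knowledge, the role of the marginal law described here is new.

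Several ideas are borrowed. Our lower bounds follow the scheme of \cite{AN,GMY,Nobel}: one waits until the estimator has settled, and then modifies the process slightly on a larger scale. Choosing the simplest function whose residuals look like noise is the principle of Davies and Kovac \cite{DK}. Local extremes are a standard tool for independent errors whose law has an endpoint (see Hall and Van Keilegom \cite{HVK}). One selection step is a form of Lepski's rule \cite{Lep}.

Section 2 contains the definitions and our two conditions on marginal laws. The results are stated in Section 3 and proved in Section 4.

\section{Notations and Assumptions}

We write $\|x\|=\max_l|x_l|$ on $\R^d$, and $\|f\|_\infty$ for the supremum of $|f|$ over $[0,1]^d$. An {\em estimator} is a sequence of Borel maps $\hat g_n$ from $\R^{\Lambda_n}$ to the bounded functions on $[0,1]^d$, normed by $\|\cdot\|_\infty$. The following assumptions correspond to those of \cite{EM}. The first is used only in Proposition \ref{prop}.
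\begin{itemize}
\item[\textbf{A1)}] The kernel $K$ vanishes outside $[-1,1]^d$ and lies between two positive constants on this cube. The bandwidths are deterministic, with $h_n\to0$ and $nh_n\geq1$.
\item[\textbf{A2)}] The function $g$ is Lipschitz for $\|\cdot\|$. No bound on its Lipschitz constant is given.
\end{itemize}
By a Young function we mean a finite, convex, nondecreasing, unbounded function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. The unit ball of the Orlicz space $L_\psi$ consists of the variables $Z$ with $E\psi(|Z|)\leq1$.

For $\Gamma\subset\Z^d$ put $\F_\Gamma=\sigma(\eps_i;\,i\in\Gamma)$. Let $\alpha_{m,\infty}(r)$ be the supremum of
$$|\P(U\cap V)-\P(U)\P(V)|,\qquad U\in\F_{\Gamma_1},\ V\in\F_{\Gamma_2},$$
over the sets $\Gamma_1,\Gamma_2$ at distance at least $r$ with $\sharp\Gamma_1\leq m$. We call a field {\em $\alpha$-mixing} if $\alpha_{m,\infty}(r)\to0$ as $r\to\infty$ for every finite $m$. A stationary $\alpha$-mixing field is ergodic. For $d=1$, {\em strong mixing} has its usual meaning, with $\Gamma_1$ and $\Gamma_2$ two half-lines. A field is {\em finitely dependent} if, for some $r$, the $\sigma$-algebras $\F_{\Gamma_1}$ and $\F_{\Gamma_2}$ are independent for all sets at distance at least $r$. For a finitely dependent zero mean field, the series in \cite{EM} have only finitely many nonzero terms. All the error fields below are stationary.

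A set $\M$ of laws on $\R$ is {\em tractable} if there is an estimator such that
\begin{equation}\label{good}
\|\hat g_n-g\|_\infty\longrightarrow0\quad\textrm{a.s.}
\end{equation}
for every $g$ satisfying \textbf{A2)} and every ergodic field with marginal law in $\M$. It is {\em strongly intractable} if, for every estimator and every $M>0$, there exist $g$ satisfying \textbf{A2)} and an $\alpha$-mixing field with marginal law in $\M$ such that
\begin{equation}\label{bad}
\limsup_{n\to\infty}\P\big(\|\hat g_n-g\|_\infty>M\big)\geq\frac12.
\end{equation}

A {\em segment} is a compact interval $I$ of positive length, and $\lambda_I$ is Lebesgue measure restricted to $I$. We say that a law $\mu$ {\em absorbs} $I$ if $\mu*\lambda_I\leq C\mu$ for some finite $C$. If $\varphi$ is the density of the absolutely continuous part of $\mu$, then $\mu$ absorbs $[a,b]$ exactly when, for some $C$,
\begin{equation}\label{absorb}
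\mu([t-b,t-a])\leq C\varphi(t)\quad\textrm{for almost every }t.
\end{equation}
Our first condition concerns a nonempty set $\M$ of laws, and the second a single law $\mu$.
\begin{itemize}
\item[\textbf{D1)}] For all $\mu\in\M$, $R>0$ and $\delta>0$, there exist $\mu'\in\M$, $C<\infty$ and $I\in\{[0,R],[-R,0]\}$ such that
$$\mu\leq(1+\delta)\mu'\qquad\textrm{and}\qquad\mu*\lambda_I\leq C\mu'.$$
\item[\textbf{D2)}] For every $\eta>0$, each of the intervals $(0,\eta)$ and $(-\eta,0)$ contains a segment which $\mu$ does not absorb.
\end{itemize}

\begin{RMQ}{\em
The set $\{\mu\}$ satisfies \textbf{D1)} if $\mu$ absorbs $[0,R]$ for every $R$, as the Laplace law does. Normal laws and singular laws absorb no segment, so they satisfy \textbf{D2)}.}
\end{RMQ}

\section{Main results}

We begin with the lower bounds.

\begin{Th}\label{lower}
Let $\M$ satisfy {\em\textbf{D1)}}, let $\overline{\M}$ be its closure in total variation, and let $(\hat g_n)$ be any estimator.
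\begin{enumerate}
\item The set $\overline{\M}$ is strongly intractable.
\item Suppose that $\|\hat g_n-g\|_\infty\to0$ in probability for all Lipschitz $g$ and all finitely dependent fields with marginal law in $\M$. Then there is an $\alpha$-mixing field with marginal law in $\overline{\M}$ such that, for $g=0$, the error $\|\hat g_n\|_\infty$ tends to infinity in probability along a subsequence.
\item For every $x_0\in[0,1]^d\setminus\{0\}$ and $M>0$, there exist a Lipschitz $g$ and an $\alpha$-mixing field with marginal law in $\overline{\M}$ such that
$$\P\big(|\hat g_n(x_0)-g(x_0)|>M\textrm{ for infinitely many }n\big)\geq\frac12.$$
\end{enumerate}
When $d=1$, all these fields can also be taken strongly mixing.
\end{Th}

The proof does not use the zero mean assumption, but in our applications every law in $\overline{\M}$ has zero mean. A similar obstruction exists within the class of Gaussian fields.

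\begin{Th}\label{gauss}
For every estimator and all $\eta,M>0$, there exist a $C^\infty$ function $g$ and a zero mean $\alpha$-mixing Gaussian field with variance in $[1,1+\eta]$ such that {\em(\ref{bad})} holds.
\end{Th}

\begin{RMQ}{\em
The mixing rate of the examples depends on the estimator, and it has to. Given an integrable zero mean marginal law and a bound on $\alpha_{1,\infty}(r)$ tending to zero, truncation and the covariance inequality show that averages over large boxes tend to zero in $L^1$, uniformly over the fields concerned. A histogram whose number of cells grows slowly enough is then uniformly consistent in probability. The exception $x_0=0$ in Theorem \ref{lower} is also necessary: by the ergodic theorem, the average of the $Y_i$ over $\|i\|\leq\sqrt n$ tends to $g(0)$ almost surely.}
\end{RMQ}

In the opposite direction we have the following result.

\begin{Th}\label{upper}\
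\begin{enumerate}
\item The set of all compactly supported zero mean laws is tractable. The estimator satisfies {\em(\ref{good})} even for every continuous $g$.
\item If a zero mean law $\mu$ satisfies {\em\textbf{D2)}}, then $\{\mu\}$ is tractable.
\end{enumerate}
\end{Th}

For a known marginal law, Theorems \ref{lower} and \ref{upper} combine into a dichotomy.

\begin{Cor}\label{known}
Let $\mu$ be a zero mean law and $\varphi$ the density of its absolutely continuous part.
\begin{enumerate}
\item Suppose that $\mu$ is symmetric. If there is $C<\infty$ such that
$$\mu([t-1,t+1])\leq C\varphi(t)\quad\textrm{for almost every }t,$$
then $\{\mu\}$ is strongly intractable. Otherwise it is tractable.
\item Suppose that $\mu$ is absolutely continuous and $\varphi$ is unimodal. If $\varphi$ or its reflection $t\mapsto\varphi(-t)$ satisfies
\begin{equation}\label{slow}
\varphi(t+1)\geq c\,\varphi(t)>0\quad\textrm{for some $c>0$ and all large }t,
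\end{equation}
then $\{\mu\}$ is strongly intractable. Otherwise it is tractable.
\end{enumerate}
\end{Cor}

\begin{RMQ}{\em
The law with density proportional to $\exp(-|t|^\beta)$ is therefore tractable if and only if $\beta>1$. In the notation $\beta=2q/(2-q)$ of \cite{EM}, the threshold is $q=2/3$. The criterion is not a moment condition: every discrete zero mean law is tractable, while the centered exponential law is not. Outside the two classes of Corollary \ref{known}, both \textbf{D1)} and \textbf{D2)} may fail, and we do not settle that case.}
\end{RMQ}

For an unknown law, the next corollary shows that boundedness cannot be relaxed in Theorem \ref{upper}.

\begin{Cor}\label{unknown}\
\begin{enumerate}
\item For every Young function $\psi$, the set of symmetric laws $\mu$ such that $\int\psi(|t|)\,\mu(dt)\leq1$ is strongly intractable.
\item Let $X$ be integrable, with an even density which is nonincreasing on $(0,\infty)$, and let $\eta>0$. The set of the laws of $\sigma X$, $1\leq\sigma\leq1+\eta$, is tractable if $X$ is bounded and strongly intractable otherwise.
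\end{enumerate}
\end{Cor}

Finally we return to the estimator (\ref{kernel}). It cannot serve in Theorem \ref{upper}, for a reason close to the failure of the ergodic theorem for moving averages (Akcoglu and del Junco \cite{AdJ}). It can however be repaired without losing its rates.

\begin{Prop}\label{prop}
Assume {\em\textbf{A1)}}.
\begin{enumerate}
\item For every zero mean law $\mu$ there is an $\alpha$-mixing field with marginal law $\mu$ such that, for $g=0$, we have $\limsup_n\P(\|g_n\|_\infty>t)=1$ whenever $\P(|\eps_0|>t)>0$.
\item In both parts of Theorem \ref{upper} the estimator can be chosen with the following additional property. For Lipschitz $g$ and the ergodic fields considered there, almost surely on the event $\{\|g_n-g\|_\infty\log n\to0\}$, we have $\hat g_n=g_n$ for all large $n$.
\end{enumerate}
\end{Prop}

In particular, a single estimator is strongly uniformly consistent for all bounded ergodic zero mean errors, and has Stone's rate for each of them for which $g_n$ has it.

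\section{Proofs}

We first record the form of the ergodic theorem that we need. A {\em box} is a nonempty set $Q=\prod_l(s_l,t_l]\subset[0,1]^d$ with rational endpoints, and $|Q|$ is its volume. An {\em $\eta$-net} is a finite family of boxes with closures in $(0,1)^d$ such that every $x\in[0,1]^d$ is within distance $\eta$ of all the points of one of them.

\begin{lemma}\label{erg}
Let $\eps$ be ergodic with marginal law $\mu$, and let $F_i=F((\eps_{i+j})_j)$ be integrable. Almost surely,
$$n^{-d}\sum_{i/n\in Q}F_i\longrightarrow|Q|\,EF_0\quad\textrm{for every box }Q.$$
Moreover, almost surely, the empirical law of the pairs $(i/n,\eps_i)$, $i\in\Lambda_n$, converges weakly to the product of Lebesgue measure on $[0,1]^d$ and $\mu$.
\end{lemma}
{\em Proof of Lemma \ref{erg}.} When all the $s_l$ vanish, the first statement is the pointwise ergodic theorem for an increasing sequence of rectangles whose sides tend to infinity (\cite{Kre}, Section 6.2). Inclusion and exclusion gives the other boxes. Taking $F_i=\mathbf 1_{\{\eps_i\leq s\}}$ with $s$ rational, we see that the distribution functions of the pairs converge on a dense set. \fin

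\subsection{Proof of Theorem \ref{lower}}

The field is obtained by successive modifications on sparse random cubes. The next lemma deals with the passage to the limit. Let $1=N_0<N_1<\cdots$ be integers and put
\begin{equation}\label{delta}
\delta_k=2^{-k}N_{k-1}^{-d},\qquad k\geq1.
\end{equation}
Suppose that we are given the following independent objects.
\begin{itemize}
\item An i.i.d.\ field of labels $(\xi_i)_{i\in\Z^d}$.
\item For each $k\geq1$, a stationary marked Poisson process of cubes in $\R^d$, called {\em grains of generation $k$}. Their sides are at most $N_k$, and the mean number of them containing a given point is at most $3\delta_k$.
\end{itemize}
For $k\geq0$, let $\eps^{(k)}_i$ be a measurable function, the same for all $i$, of $\xi_i$ and of the marked grains of generations at most $k$ which contain $i$, located relative to $i$. Assume that $\eps_i^{(k)}=\eps_i^{(k-1)}$ when no grain of generation $k$ contains $i$. Each field $\eps^{(k)}$ is then stationary and finitely dependent.

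\begin{lemma}\label{limit}
The limit $\eps_i=\lim_k\eps_i^{(k)}$ exists almost surely. The field $\eps$ is stationary and $\alpha$-mixing, and strongly mixing if $d=1$. The law of $\eps_0^{(k)}$ tends to that of $\eps_0$ in total variation, and
\begin{equation}\label{close}
\P\big(\eps_i\neq\eps_i^{(k)}\textrm{ for some }i\in\Lambda_{N_k}\big)\leq3\cdot2^{-k}.
\end{equation}
\end{lemma}
{\em Proof of Lemma \ref{limit}.} Since $\sum\delta_k<\infty$, each site lies in finitely many grains, so $\eps_i^{(k)}$ is eventually constant. The limit is stationary and $\P(\eps_i\neq\eps_i^{(k)})\leq3\sum_{j>k}\delta_j$. This gives the convergence in total variation, and also (\ref{close}) because $N_k^d\delta_j\leq2^{-j}$ for $j>k$.

Let $\Gamma_1,\Gamma_2$ be at distance at least $r\geq1$, with $\sharp\Gamma_1\leq m$. The probability that some grain meets both sets is at most
$$\gamma=3m\sum_{k:\,N_k\geq r}\delta_k.$$
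Delete all such grains and recompute the field. Its restrictions to $\Gamma_1$ and $\Gamma_2$ are now independent, because they depend on disjoint sets of labels and on disjoint parts of the Poisson processes. The new field equals $\eps$ outside an event of probability at most $\gamma$. Hence $\alpha_{m,\infty}(r)\leq3\gamma$, which tends to zero as $r\to\infty$. If $d=1$, a grain meeting both $(-\infty,0]$ and $[r,\infty)$ contains $0$, so the same bound holds for these half-lines with $m=1$. \fin

\noindent{\em Points 1) and 2).} Denote by $\Delta_n(g,\eps)$ the error $\|\hat g_n-g\|_\infty$ when the data are $g(i/n)+\eps_i$. For point 1) put $M_k=M$ and $\theta=1/2$. For point 2) put $M_k=k$ and $\theta=0$. We may assume that
\begin{equation}\label{hyp}
\limsup_{n\to\infty}\P\big(\Delta_n(g,\eps)>M_k\big)\leq\theta
\end{equation}
for every $k$, every Lipschitz $g$ and every finitely dependent field with marginal law in $\M$. For point 2) this is the hypothesis. For point 1), a pair violating (\ref{hyp}) already satisfies (\ref{bad}).

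Let $\eps^{(0)}$ be i.i.d.\ with a law $\mu_0\in\M$. Suppose that $N_{k-1}$ and $\eps^{(k-1)}$ have been constructed, and that the marginal law $\mu_{k-1}$ of this field belongs to $\M$. Define $\delta_k$ by (\ref{delta}) and put $R=3M_k$. Condition \textbf{D1)} gives $\mu_k\in\M$, $C$ and $I$ with
\begin{equation}\label{dom}
\mu_{k-1}\leq(1+\delta_k)\mu_k,\qquad\mu_{k-1}*\lambda_I\leq C\mu_k.
\end{equation}
We treat $I=[0,R]$. In the other case, change the sign of the function $G_k$ below. Each new source of randomness is taken independent of the earlier ones.

\medskip
\noindent{\em Step 1: random bumps.} Choose $w\in(0,1/2]$ so small that $q=k(2w)^d$ satisfies $q\leq\delta_k$ and $Cdq/R\leq\delta_k$. Let $\Pi_k$ be a Poisson process of intensity $k$ on $\R^d$, and set
$$G_k(x)=R\max_{z\in\Pi_k}\big(1-\|x-z\|/w\big)_+,\qquad x\in\R^d.$$
This random function is stationary and $(R/w)$-Lipschitz. Its supremum on $[0,1]^d$ equals $R$ with probability at least $1-e^{-k}$. Let $\nu_k$ be the law of $G_k(0)$. For a Borel set $A\subset(0,R]$, the number $\nu_k(A)$ is at most the mean number of $z\in\Pi_k$ such that $R(1-\|z\|/w)\in A$. Thus
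$$\nu_k(A)\leq\frac{dq}{R}\int_A(1-t/R)^{d-1}dt\leq\frac{dq}{R}\,\lambda_I(A).$$
The rest of $\nu_k$ is an atom at $0$, so (\ref{dom}) yields
\begin{equation}\label{dom2}
\mu_{k-1}*\nu_k\leq\mu_{k-1}+\frac{dq}{R}\,\mu_{k-1}*\lambda_I\leq(1+2\delta_k)\mu_k\leq e^{2\delta_k}\mu_k.
\end{equation}

\noindent{\em Step 2: choice of the scale.} Conditionally on $G_k$, apply (\ref{hyp}) to the regression function $G_k$ and the field $\eps^{(k-1)}$. By the reverse Fatou lemma there is a deterministic integer $n_k>N_{k-1}$ such that
\begin{equation}\label{scale}
\P\big(\Delta_{n_k}(G_k,\eps^{(k-1)})>M_k\big)\leq\theta+2^{-k}.
\end{equation}
Put $N_k=n_k$.

\medskip
\noindent{\em Step 3: moving the bumps into the noise.} By (\ref{dom2}),
$$\pi_k=\frac{\mu_k-e^{-2\delta_k}\,\mu_{k-1}*\nu_k}{1-e^{-2\delta_k}}$$
is a probability measure. Let $(\zeta_i^{(k)})_i$ be i.i.d.\ with law $\pi_k$. Take a Poisson process of cubes of side $N_k$, called {\em masks}, whose centers have intensity $2\delta_kN_k^{-d}$. Define
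$$\eps_i^{(k)}=\begin{cases}\zeta_i^{(k)}&\textrm{if $i$ lies in a mask,}\\ \eps_i^{(k-1)}+G_k(i/n_k)&\textrm{otherwise.}\end{cases}$$
A site lies in no mask with probability $e^{-2\delta_k}$, so the marginal law of $\eps^{(k)}$ is exactly $\mu_k$. The probability that some mask meets $\Lambda_{N_k}$ is at most $2^{d+1}\delta_k$.

This construction has the form required by Lemma \ref{limit}. The labels are $\xi_i=(\eps_i^{(0)},\zeta_i^{(1)},\zeta_i^{(2)},\dots)$. The grains of generation $k$ are the masks and the cubes $n_k(z+[-w,w]^d)$, $z\in\Pi_k$, marked by their type. The mean number of them containing a point is $2\delta_k+q\leq3\delta_k$. In particular $\eps^{(k)}$ is finitely dependent, so the induction continues. The limit $\eps$ has the stated mixing properties and its marginal law is in $\overline{\M}$.

\medskip
\noindent{\em Step 4: conclusion.} Consider the event on which
\begin{itemize}
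\item $\Delta_{n_k}(G_k,\eps^{(k-1)})\leq M_k$ and $\|G_k\|_\infty=3M_k$;
\item no mask of generation $k$ meets $\Lambda_{N_k}$, and $\eps=\eps^{(k)}$ on $\Lambda_{N_k}$.
\end{itemize}
By (\ref{close}) and (\ref{scale}), its probability is at least $1-\theta-o(1)$. On this event the pairs $(0,\eps)$ and $(G_k,\eps^{(k-1)})$ produce the same data on $\Lambda_{n_k}$, and therefore the same estimate. This estimate is within $M_k$ of $G_k$, so its norm is at least $2M_k$. Hence
$$\liminf_{k\to\infty}\P\big(\Delta_{n_k}(0,\eps)\geq2M_k\big)\geq1-\theta,$$
which proves points 1) and 2).

\medskip
\noindent{\em Point 3).} Let $\Delta_n(g,\eps)$ now denote $|\hat g_n(x_0)-g(x_0)|$, and take $M_k=M$ and $\theta=1/2$. We may again assume (\ref{hyp}), since $\P(\limsup A_n)\geq\limsup\P(A_n)$ for any events $A_n$. In the construction only Step 2 changes.

Let $T_k$ be the least integer $t\geq1$ such that $|G_k(tx_0)|>2M$. As $x_0\neq0$, the variables $G_k(tx_0)$ are i.i.d.\ along a suitable arithmetic progression of values of $t$, so $T_k$ is finite almost surely. Choose an integer $L_k$ with $\P(T_k>L_k)\leq2^{-k}$. Conditionally on $G_k$, apply (\ref{hyp}) to the Lipschitz function $H_k(x)=G_k(T_kx)$, along the multiples of $T_k$. This gives a deterministic $n_k>N_{k-1}$ such that
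$$\P\big(\Delta_{T_kn_k}(H_k,\eps^{(k-1)})>M\big)\leq\tfrac12+2^{-k}.$$
Put $N_k=L_kn_k$ and carry out Step 3.

For $n=T_kn_k$ we have $H_k(i/n)=G_k(i/n_k)$. Hence, with probability $1-o(1)$, we have $n\leq N_k$ and the pairs $(0,\eps)$ and $(H_k,\eps^{(k-1)})$ give the same data on $\Lambda_n$. Since $|H_k(x_0)|>2M$, we obtain
$$\P\big(\Delta_n(0,\eps)>M\textrm{ for some }n\geq n_k\big)\geq\tfrac12-o(1).$$
These events decrease with $k$, and point 3) follows. \fin

\begin{RMQ}{\em
Suppose that in \textbf{D1)} every translate of $\mu$ by an element of $I$ is bounded by $C\mu'$, as happens for the Laplace, logistic and Student laws with $\mu'=\mu$. Then $g$ can be taken $C^\infty$. Indeed, in Step 1 one can use
$$G_k(x)=R-R\prod_{z\in\Pi_k}\big(1-\chi((x-z)/w)\big),$$
where $\chi$ is smooth, supported in $[-1,1]^d$, and $0\leq\chi\leq1=\chi(0)$. The bound $\mu_{k-1}*\nu_k\leq(1+2\delta_k)\mu_k$ then holds as soon as $Cq\leq\delta_k$.}
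\end{RMQ}

\subsection{Proof of Theorem \ref{gauss}}

Let $\Delta_n$ be the uniform error again. We may assume that $\eta\leq1$. We may also assume (\ref{hyp}), with $M_k=M$ and $\theta=1/2$, for all $C^\infty$ functions and all finitely dependent zero mean Gaussian fields with variance in $[1,1+\eta]$.

Let $Z_1,Z_2,\dots$ be independent copies of the convolution of white noise on $\R^d$ with a smooth function of unit $L^2$ norm supported in $[-1/2,1/2]^d$. These are stationary Gaussian processes with unit variance and smooth paths, whose restrictions to sets at distance at least $1$ are independent. Let $\eps^{(0)}$ be an independent i.i.d.\ standard normal field, and let $n_0=1$.

At stage $k$ put $\sigma_k=\eta\,2^{-k}n_{k-1}^{-d}$ and $G_k(x)=\sigma_kZ_k(x/w_k)$. The unit cube contains at least $w_k^{-d}$ points at which the values of $G_k$ are independent. We can therefore choose $w_k\leq1$ such that $\P(\|G_k\|_\infty\geq3M)\geq1-2^{-k}$. Choose $n_k>n_{k-1}$ satisfying (\ref{scale}), and set
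$$\eps_i^{(k)}=\eps_i^{(k-1)}+G_k(i/n_k).$$
This field is Gaussian and finitely dependent, with variance $1+\sum_{j\leq k}\sigma_j^2\leq1+\eta$. As in Step 4,
\begin{equation}\label{gk}
\P\big(\Delta_{n_k}(0,\eps^{(k)})\geq2M\big)\geq\tfrac12-2^{1-k}.
\end{equation}
The $L^2$ limit $\eps$ is stationary and Gaussian, with variance in $[1,1+\eta]$.

Let $\Gamma_1$ be finite and disjoint from $\Gamma_2$, and put $s_k^2=\sum_{j>k}\sigma_j^2$. Translating a standard normal vector by $v$ changes its law by at most the Euclidean norm of $v$ in total variation. Condition on all the $Z_j$ and on $\eps^{(0)}$ outside $\Gamma_1$, and then integrate. This shows that the laws of
$$\big(\eps|_{\Gamma_1},\eps|_{\Gamma_2}\big)\qquad\textrm{and}\qquad\big(\eps^{(k)}|_{\Gamma_1},\eps|_{\Gamma_2}\big)$$
are at total variation distance at most $s_k\sqrt{\sharp\Gamma_1}$. For $\Gamma_1=\Lambda_{n_k}$ this is at most $2^{-k}$, so (\ref{gk}) implies (\ref{bad}) with $g=0$. If the two sets are at distance at least $n_k$, the second pair has independent components. Hence $\alpha_{m,\infty}(n_k)\leq3s_k\sqrt m$, which tends to zero. \fin

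\subsection{Proof of Theorem \ref{upper}}

{\em Point 1).} The estimator looks for a nearby window in which the errors fill almost their whole range. For $i\in\Lambda_n$, let $Y_i^+$ and $Y_i^-$ be the maximum and the minimum of the $Y_l$ over $l\in\Lambda_n$ with $\|l-i\|\leq\sqrt n$. For $j\in\Lambda_n$, let $i(j)$ be the lexicographically first maximizer on $\Lambda_n$ of
\begin{equation}\label{score}
i\longmapsto Y_i^+-Y_i^--\|i-j\|/n.
\end{equation}
Put $u_n(x)=Y^+_{i(j)}$, where $j_l=\max(1,\lceil nx_l\rceil)$, and define
$$\hat g_n=u_n+n^{-d}\sum_{j\in\Lambda_n}\big(Y_j-u_n(j/n)\big).$$

Let $a$ and $b$ be the essential infimum and supremum of $\eps_0$. Let $\omega$ be the modulus of continuity of $g$, and $\omega_n=\omega(n^{-1/2})$. Almost surely, for all $n$ and $i\in\Lambda_n$,
\begin{equation}\label{range}
Y_i^+\leq g(i/n)+b+\omega_n,\qquad Y_i^-\geq g(i/n)+a-\omega_n.
\end{equation}
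Fix $\eta>0$. By ergodicity, $\sup_l\eps_l=b$ and $\inf_l\eps_l=a$ almost surely. So there is an integer $r$ for which the events
$$A_i=\Big\{\max_{\|l-i\|\leq r}\eps_l-\min_{\|l-i\|\leq r}\eps_l>b-a-\eta\Big\}$$
have positive probability. By Lemma \ref{erg}, almost surely for large $n$, each box of a fixed $\eta$-net contains a point $i/n$ such that $A_i$ occurs. For large $n$ the sites involved in this $A_i$ are among those which define $Y_i^\pm$. Therefore, for every $j$, the maximum of (\ref{score}) is at least $b-a-2\eta-2\omega_n$. Comparing with (\ref{range}), we get
$$\|i(j)-j\|/n\leq2\eta+4\omega_n$$
and
$$-2\eta-3\omega_n\leq Y^+_{i(j)}-g(i(j)/n)-b\leq\omega_n.$$
It follows that $\limsup_n\|u_n-g-b\|_\infty\leq2\eta+\omega(3\eta)$. Letting $\eta\to0$ along a sequence shows that $u_n\to g+b$ uniformly, almost surely. Since $n^{-d}\sum_{\Lambda_n}\eps_j\to0$, the constant added to $u_n$ tends to $-b$, and (\ref{good}) holds.

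\medskip
\noindent{\em Point 2).} We need two lemmas.

\begin{lemma}\label{psi}
If $\mu$ does not absorb the segment $I$, there is a lower semicontinuous $\Psi_I:\R\to[0,\infty]$ such that $\int\Psi_I\,d\mu\leq1$ and $\int\Psi_I\,d(\mu*\lambda_I)=\infty$.
\end{lemma}
{\em Proof of Lemma \ref{psi}.} For each $k\geq1$ the inequality $\mu*\lambda_I\leq2^k\mu$ fails. It therefore fails on some nonnegative continuous function $\chi_k$ with compact support. Normalize $\chi_k$ by $\int\chi_k\,d(\mu*\lambda_I)=1$. Then $\int\chi_k\,d\mu<2^{-k}$, and we take $\Psi_I=\sum_k\chi_k$. \fin

\begin{lemma}\label{occupation}
Let $u$ be Lipschitz on $[0,1]^d$ and let $\nu$ be the image of Lebesgue measure under $u$. If $\min u<a<b<\max u$, then $\nu\geq c\lambda_{[a,b]}$ for some $c>0$.
\end{lemma}
{\em Proof of Lemma \ref{occupation}.} Choose a box $Q$ and a vector $v$ such that $Q+v\subset[0,1]^d$, $u<a$ on $Q$ and $u>b$ on $Q+v$. Let $L$ be the Lipschitz constant of $u$. For $x\in Q$, the function $t\mapsto u(x+tv)$ is $L$-Lipschitz on $[0,1]$ and its range contains $[a,b]$. So the preimage of a Borel set $A\subset[a,b]$ has measure at least $\lambda_{[a,b]}(A)/L$. By Fubini's theorem,
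$$\frac{|Q|}{L}\,\lambda_{[a,b]}(A)\leq\int_0^1\!\!\int_Q\mathbf 1_A(u(x+tv))\,dx\,dt\leq\nu(A).$$
\fin

We first build an estimator of prescribed accuracy $\eta>0$. By \textbf{D2)}, there are segments $I\subset(0,\eta)$ and $J\subset(-\eta,0)$ which $\mu$ does not absorb. Put $\Psi=\Psi_I+\Psi_J$, and choose $\tau>0$ such that $[-\tau,\tau]$ meets neither $I$ nor $J$. For an integer $B\geq1$, let $\mathcal K_B$ be the compact set of $B$-Lipschitz functions bounded by $B$. Let $\mathcal C_n(B)$ be the set of $f\in\mathcal K_B$ such that
\begin{equation}\label{feasible}
n^{-d}\sum_{i\in\Lambda_n}\Psi\big(Y_i-f(i/n)\big)\leq3,\qquad\Big|n^{-d}\sum_{i\in\Lambda_n}\big(Y_i-f(i/n)\big)\Big|\leq\tau.
\end{equation}
Let $B_n$ be the least $B$ for which $\mathcal C_n(B)$ is nonempty, and put
$$f_n^\eta(x)=\max\{f(x);\,f\in\mathcal C_n(B_n)\}.$$
If there is no such $B$, put $f_n^\eta=0$. The conditions (\ref{feasible}) are closed in $(Y,f)$ and $\mathcal K_B$ is compact. So $\{\mathcal C_n(B)\neq\emptyset\}$ is a closed set of data, on which $\max_{\mathcal C_n(B)}f(x)$ is upper semicontinuous. As $f_n^\eta$ is continuous in $x$, it is an estimator.

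Fix $B$ with $g\in\mathcal K_B$. We work on the almost sure event given by Lemma \ref{erg}, applied to $\eps_0$, to $\Psi(\eps_0)$ and to the empirical law. Since $E\Psi(\eps_0)\leq2$ and $E\eps_0=0$, we have $g\in\mathcal C_n(B)$ for large $n$. Thus eventually $B_n\leq B$ and $\mathcal C_n(B_n)\subset\mathcal C_n(B)$.

We claim that, for large $n$, every element of $\mathcal C_n(B)$ is within $\eta$ of $g$. If not, compactness gives a subsequence and functions $f_n\in\mathcal C_n(B)$ converging uniformly to some $f$, with $u=g-f$ Lipschitz and $\|u\|_\infty\geq\eta$. Let $\nu$ be the image of Lebesgue measure under $u$. By Lemma \ref{erg}, the empirical law of the residuals $\eps_i+(g-f_n)(i/n)$ converges weakly to $\mu*\nu$ along the subsequence. Because $\Psi$ is nonnegative and lower semicontinuous, (\ref{feasible}) gives
$$\int\Psi\,d(\mu*\nu)\leq3,\qquad\Big|\int_{[0,1]^d}u(x)\,dx\Big|\leq\tau.$$
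By the second inequality, the range of $u$ meets $[-\tau,\tau]$. This range is an interval which also contains $\eta$ or $-\eta$, so its interior contains $I$ or $J$. Lemmas \ref{occupation} and \ref{psi} then give $\int\Psi\,d(\mu*\nu)=\infty$, a contradiction. This proves the claim. Hence, almost surely,
\begin{equation}\label{eta}
\|f_n^\eta-g\|_\infty\leq\eta\quad\textrm{for all large }n.
\end{equation}

It remains to select $\eta$. Let $m_n$ be the largest $m\leq n$ such that
$$\|f_n^{1/j}-f_n^{1/m}\|_\infty\leq2/j\quad\textrm{for all }1\leq j\leq m,$$
and put $\hat g_n=f_n^{1/m_n}$. By (\ref{eta}), every fixed $m$ satisfies this condition for large $n$. Then $m_n\geq m$, and $\|\hat g_n-g\|_\infty\leq2/m+1/m$. This proves (\ref{good}). \fin

\begin{RMQ}{\em
For the standard normal law one can take $\Psi(t)=e^{t^2/2}/(1+t^2)$ for every $\eta$. Its integral is $\sqrt{\pi/2}$ under $\mu$, and is infinite under every other translate of $\mu$.}
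\end{RMQ}

\subsection{Proof of Corollary \ref{known}}

Suppose that $\mu$ absorbs two segments $I$ and $J$. Then $\mu*\lambda_I*\lambda_J\leq C\mu$ for some $C$. The density of $\lambda_I*\lambda_J$ is continuous and positive in the interior of $I+J$, so $\mu$ absorbs every segment in this interior.

If $\mu$ is symmetric and absorbs $I$, it also absorbs $-I$. It therefore absorbs a neighbourhood of $0$ and, by iteration, every segment. So a symmetric law absorbs either all segments or none, and by (\ref{absorb}) the inequality in point 1) distinguishes the two cases. Theorem \ref{lower} applies to $\{\mu\}$ in the first case, and Theorem \ref{upper} in the second.

Now let $\varphi$ be nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$, and assume (\ref{slow}). Fix $R>0$. There are $t_0>m+R$ and $C$ such that, for $t\geq t_0$,
$$\mu([t-R,t])\leq R\varphi(t-R)\leq C\varphi(t).$$
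On $(m,t_0]$ the density is bounded below, and for $t<m$ we have $\mu([t-R,t])\leq R\varphi(t)$. So $\mu$ absorbs $[0,R]$, and $\{\mu\}$ satisfies \textbf{D1)}.

Conversely, suppose that $\mu$ absorbs some $[a,b]\subset(0,\infty)$. Its support is then unbounded above, so $\varphi>0$ on $(m,\infty)$. The left side of (\ref{absorb}) is continuous in $t$, so by monotonicity (\ref{absorb}) holds for every $t>m$. For $t>m+b$ it gives $(b-a)\varphi(t-a)\leq C\varphi(t)$. Iterating $\lceil1/a\rceil$ times yields (\ref{slow}).

The same arguments apply to the reflected law. In particular, if neither tail satisfies (\ref{slow}), then \textbf{D2)} holds. Theorems \ref{lower} and \ref{upper} give point 2). \fin

\subsection{Proof of Corollary \ref{unknown}}

Let $\M$ be the set of symmetric compactly supported laws with $\int\psi(|t|)\,\mu(dt)<1$. Given $\mu\in\M$, $R$ and $\delta$, put
$$\mu'=(1-s)\mu+\frac{s}{2R}\,\mu*\lambda_{[-R,R]}.$$
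For small $s>0$ this law belongs to $\M$ and satisfies both inequalities in \textbf{D1)}. Every law in $\overline{\M}$ is symmetric and satisfies $\int\psi(|t|)\,\mu(dt)\leq1$. Theorem \ref{lower} gives point 1).

In point 2), the bounded case follows from Theorem \ref{upper}. Otherwise the density $\varphi$ of $X$ is positive on $\R\setminus\{0\}$. Let $\mu_\sigma$ be the law of $\sigma X$, with density $\varphi_\sigma(t)=\varphi(t/\sigma)/\sigma$, and put $\M=\{\mu_\sigma;\,1\leq\sigma<1+\eta\}$. Its closure is the set in the statement. Given $\sigma$, $R$ and $\delta$, choose $\sigma'$ with
$$\sigma<\sigma'<\min\big(1+\eta,(1+\delta)\sigma\big).$$
Monotonicity gives $\varphi_\sigma\leq(1+\delta)\varphi_{\sigma'}$. For large $|t|$ we have $(|t|-R)/\sigma\geq|t|/\sigma'$, whence
$$\mu_\sigma([t-R,t])\leq R\,\varphi_\sigma(|t|-R)\leq R(1+\delta)\varphi_{\sigma'}(t).$$
On bounded sets $\varphi_{\sigma'}$ is bounded below almost everywhere. So \textbf{D1)} holds with $\mu'=\mu_{\sigma'}$, and Theorem \ref{lower} applies. \fin

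\subsection{Proof of Proposition \ref{prop}}

{\em Point 1).} We use Lemma \ref{limit}, starting from an i.i.d.\ field $\eps^{(0)}$ with law $\mu$. At stage $k$, choose $N_k>N_{k-1}$ such that $h=h_{N_k}$ satisfies $k^2(4h)^d\leq\delta_k$. Let $\Pi_k$ be a Poisson process of intensity $k$ with i.i.d.\ marks of law $\mu$. The grains are the cubes $N_k(z+[-h,h]^d)$, $z\in\Pi_k$. A site lying in exactly one of them receives the corresponding mark as its new value, and the other sites keep their values. The marginal law remains $\mu$.

Let $s=\P(|\eps_0|>t)>0$. With probability at least $1-e^{-ks}-k^2(4h)^d$, some $z\in\Pi_k\cap[0,1]^d$ has a mark of modulus larger than $t$ and no other point of $\Pi_k$ within distance $2h$. If moreover $\eps=\eps^{(k)}$ on $\Lambda_{N_k}$, then $g_{N_k}(z)$ equals this mark. By (\ref{close}), $\P(\|g_{N_k}\|_\infty>t)\to1$.

\medskip
\noindent{\em Point 2).} Let $\tilde g_n$ be the estimator built in the proof of Theorem \ref{upper}. For $n\geq2$, put $\hat g_n=g_n$ if
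\begin{equation}\label{test}
|g_n(x)-g_n(y)|\leq|\tilde g_n(x)-\tilde g_n(y)|+\|x-y\|^{1/2}+\frac1{\log n}
\end{equation}
for all $x,y\in[0,1]^d$, and put $\hat g_n=\tilde g_n$ otherwise.

Suppose that $g$ is $B$-Lipschitz, with $B>0$, and that $\|g_n-g\|_\infty\log n\to0$. For large $n$, the left side of (\ref{test}) is at most $|g(x)-g(y)|+1/\log n$. If $\|x-y\|\leq B^{-2}$, then $|g(x)-g(y)|\leq\|x-y\|^{1/2}$. Otherwise, as soon as $2\|\tilde g_n-g\|_\infty\leq1/B$,
$$|g(x)-g(y)|\leq|\tilde g_n(x)-\tilde g_n(y)|+1/B\leq|\tilde g_n(x)-\tilde g_n(y)|+\|x-y\|^{1/2}.$$
So (\ref{test}) holds, and $\hat g_n=g_n$, for all large $n$.

We now check consistency in general. Let $Q$ be a box with closure in $(0,1)^d$. For large $n$ and $j/n\in Q$, we have $g_n(j/n)=\sum_ip_{j-i}Y_i$, where $p$ is a probability vector which does not depend on $j$ and is supported in $\{l;\,\|l\|\leq nh_n\}$. Hence
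$$\sum_{j/n\in Q}g_n(j/n)=\sum_{i\in\Lambda_n}c_iY_i,$$
where $0\leq c_i\leq1$, and $c_i=\mathbf 1_Q(i/n)$ unless $i/n$ is within $h_n$ of the boundary of $Q$. By Lemma \ref{erg} applied to $|\eps_0|$, these exceptional sites contribute $o(n^d)$. By the same lemma applied to $\eps_0$, the average of $D_n=g_n-g$ over the design points of $Q$ tends to zero almost surely.

When (\ref{test}) holds and $\|x-y\|\leq\eta$, we have
$$|D_n(x)-D_n(y)|\leq2\omega(\eta)+\sqrt\eta+2\|\tilde g_n-g\|_\infty+1/\log n,$$
where $\omega$ is the modulus of continuity of $g$. Averaging in $y$ over the design points of a suitable box of an $\eta$-net, we obtain
$$\limsup_{n\to\infty}\|\hat g_n-g\|_\infty\leq2\omega(\eta)+\sqrt\eta\quad\textrm{a.s.}$$
Letting $\eta\to0$ gives (\ref{good}). \fin

\end{document}
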